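# How Much of a Point Must $k$-means++ Read? Tight Bounds with Sample and Query Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Agrawal and Jaiswal (2025) implement $k$-means++ by rejection sampling from a tree of squared norms. Their algorithm draws $O(\beta k)$ proposals, where $\beta$ is the variance of the dataset divided by its optimal $k$-means cost, and it reads all $d$ coordinates of each proposal. The tree is one part of Tang's sample and query data structure, which can also sample coordinates within a point. We ask how many calls to the full structure are needed to find good seeds. For the $O(\log k)$ guarantee of $k$-means++ with an additive error of $\varepsilon$ times the variance, and $d=\Omega(\log^2k)$, the answer is

$$\tilde\Theta\Big(\frac k\varepsilon\cdot\min\big\{k,\;1+(\varepsilon d)^{1/3}\big\}\Big).$$

Here $\tilde\Theta$ hides only powers of $\log(k/\varepsilon)$. In particular, an $O(\log k)$ competitive solution can be found with about $\min\{k,1+(d/\beta)^{1/3}\}$ calls per proposal in place of $d$. The lower bound holds for all adaptive algorithms and every multiplicative factor. The same methods show that estimating all distances among $N$ unit vectors takes $\tilde\Theta(N\min\{N,d^{1/3}\})$ calls.

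## 1 Introduction

An instance of the $k$-means problem consists of an integer $k\ge2$ and a dataset $\mathcal X=(x_1,\dots,x_n)$ of points in $\mathbb R^d$, which we also call *rows*. The task is to choose a set $S$ of $k$ centers with a small cost

$$\Delta(\mathcal X,S):=\sum_{x\in\mathcal X}\Delta(x,S),\qquad \Delta(x,S):=\min_{c\in S}\|x-c\|^2 .$$

We write $\Delta_k(\mathcal X)$ for the optimal cost. A *seeding algorithm* outputs the indices of at most $k$ rows, to be used as centers.

**$k$-means++ and rejection sampling.** The $k$-means++ algorithm (Arthur and Vassilvitskii, 2007) takes a uniformly random row and then repeatedly adds a row $x$ with probability proportional to $\Delta(x,S)$. It takes $O(nkd)$ time and has expected cost $O(\log k)\Delta_k(\mathcal X)$. Shah, Agrawal and Jaiswal (2025) observed that each step can be performed by rejection from a mixture of the uniform and squared-norm distributions. Once the squared norms are stored in a tree, their algorithm RS-$k$-means++ needs $O(\beta k)$ proposals in expectation, where $\beta=\Delta_1(\mathcal X)/\Delta_k(\mathcal X)$.

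**Sample and query access.** That tree comes from Tang (2019), whose data structure is the usual classical counterpart of the input model of quantum machine learning. It supports four kinds of *calls*, each in $O(\log nd)$ time:

1. a *row sample* returns $i$ with probability $\|x_i\|^2/\|\mathcal X\|^2$, where $\|\mathcal X\|^2=\sum_i\|x_i\|^2$;
2. a *norm query* returns $\|x_i\|$ or $\|\mathcal X\|$;
3. an *entry query* returns $x_i(j)$;
4. a *coordinate sample* from a nonzero row $x_i$ returns $j$ with probability $x_i(j)^2/\|x_i\|^2$.

RS-$k$-means++ never makes a call of the fourth kind. It reads each proposal in full, $O(\beta kd)$ entries altogether, only to decide whether to accept it. How much of a proposal really has to be read? More generally, how many calls does seeding require?

## 2 Our Results

**Fewer calls.** A dataset is *centered* if its mean is zero, in which case $\|\mathcal X\|^2=\Delta_1(\mathcal X)$. Our main result is the following.

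**Theorem 2.1 (Main Theorem).** *For every $k\ge2$ and $\varepsilon\in(0,1/2]$ there is a seeding algorithm which makes at most*

$$\frac k\varepsilon\cdot\min\big\{k,\;1+(\varepsilon d)^{1/3}\big\}\cdot\operatorname{polylog}\frac k\varepsilon$$

*calls and whose output satisfies, on every dataset,*

$$\mathbb E[\Delta(\mathcal X,S)]\le O(\log k)\,\Delta_k(\mathcal X)+\varepsilon\|\mathcal X\|^2 .$$

*The version which makes $\tilde O(k^2/\varepsilon)$ calls also uses only $\tilde O(k^2/\varepsilon)$ arithmetic operations.*

**A matching lower bound.** Every term of this bound is necessary. The hard datasets have $\Delta_k=0$, so allowing a larger multiplicative factor does not help. Allowing many more centers does not help either.

**Theorem 2.2.** *There are constants $c,C>0$ such that the following holds for $k\ge C$, $0<\varepsilon\le c$ and $d\ge C\log^2k$. Suppose a randomized algorithm makes at most $T$ calls and outputs a set $S$ of at most $ck/\varepsilon$ rows. Suppose that $\mathbb E[\Delta(\mathcal X,S)]\le\varepsilon\Delta_1(\mathcal X)$ for every centered dataset of at most $k/\varepsilon$ unit vectors in $\mathbb R^d$ with $\Delta_k(\mathcal X)=0$. Then*

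$$T\ge c\,\frac k\varepsilon\cdot\min\Big\{\frac{k}{\log(k/\varepsilon)},\;1+(\varepsilon d)^{1/3}\Big\}.$$

Up to logarithms there are therefore three regimes:

| Dimension | Number of calls |
|---|---|
| $d\le1/\varepsilon$ | $k/\varepsilon$ |
| $1/\varepsilon\le d\le k^3/\varepsilon$ | $k\,d^{1/3}/\varepsilon^{2/3}$ |
| $d\ge k^3/\varepsilon$ | $k^2/\varepsilon$ |

**Consequences.** The first corollary expresses the result in terms of $\beta$. The second does not involve clustering.

**Corollary 2.3.** *Consider centered datasets with $\beta\le\beta_0$, where $\beta_0\ge2$ is known. An $O(\log k)$ competitive seeding, in expectation, can be found with $\tilde O(\beta_0k\min\{k,1+(d/\beta_0)^{1/3}\})$ calls. This is optimal up to powers of $\log(\beta_0k)$ once $k$, $\beta_0/\log k$ and $d/\log^2k$ exceed suitable constants.*

**Corollary 2.4.** *Fix a sufficiently small constant $\gamma>0$, and let $d\ge C\log^2N$. Estimating all squared distances among $N$ unit vectors to within $\pm\gamma$, with success probability $2/3$, takes $\tilde\Theta(N\min\{N,d^{1/3}\})$ calls.*

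### 2.1 Overview of Our Techniques

**Algorithm.** Algorithm 1 keeps the rejection loop of RS-$k$-means++ and makes two main changes. It draws the acceptance threshold first and estimates the distance only to the resolution of that threshold. It also accepts outright when the threshold is below a floor $\delta$. For a small constant $\eta$ fixed in Section 3, we call $Z$ a *$\tau$-accurate* estimate of a number $\Delta$ if

$$|Z-\Delta|\le\eta\max\{\tau,\Delta\}.$$

> **Algorithm 1:** SQ-$k$-means++$(\mathcal X,k,\delta,M)$
>
> 1. Put $\sigma^2=\|\mathcal X\|^2/n$ and $w(x)=4(\|x\|^2+\sigma^2)$.
> 2. Draw uniform rows until one of them, $c_1$, has $\|c_1\|^2\le2\sigma^2$. Set $S\gets\{c_1\}$.
> 3. Repeat at most $M$ times, stopping after $k-1$ acceptances:
>    - Draw a row $x$ with probability proportional to $w(x)$, by tossing a fair coin between a row sample and a uniform row. Draw $r$ uniformly from $[0,2]$.
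>    - If $r\le\delta$, accept.
>    - Otherwise obtain an $rw(x)$-accurate estimate $Z$ of $\Delta(x,S)$ from Lemma 4.5, and accept if $Z+\delta w(x)\ge rw(x)$.
>    - On acceptance, set $S\gets S\cup\{x\}$.
> 4. Return $S$.

**Proof intuition.** Comparing a proposal with each center separately costs about $k$ calls. To do better, we sketch each row once and compare the sketches. Suppose two rows each have $s$ nonzero entries of equal magnitude. If the rows are equal, their coordinate samples collide after about $\sqrt s$ draws. Alternatively, querying both at the same random coordinates finds a nonzero entry after about $d/s$ queries. The cheaper method costs at most $d^{1/3}$, and Lemma 4.2 combines the two for arbitrary vectors.

There are about $1/\varepsilon$ proposals per center, so we can afford longer sketches for centers. This reduces the cost of a proposal to $(\varepsilon d)^{1/3}$.

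The remaining difficulty is that the error of a sketch scales with the norms, whereas the distances of interest may be much smaller. We therefore sketch differences from nearby pivots, one distance scale at a time. Such differences are more expensive to sample at small scales, but proportionally fewer proposals reach those scales. Every scale then has the same total cost.

For the lower bound we hide a few unique rows among many copies of $\Theta(k)$ sparse vectors. A coupling shows that the algorithm usually behaves in the same way whether a given row is unique or a copy.

### 2.2 Advantages and Limitations

**No further preprocessing.** The algorithm uses the sample and query structure as it stands. It makes no pass over the data, and the number of calls is independent of $n$.

**Scope.** The results concern this access model. If one may first apply a random projection to all the data, then $d$ can be reduced to $O(\log n)$ at the outset. When $d<k^3/\varepsilon$, the version with the fewest calls takes $\operatorname{poly}(k/\varepsilon)$ arithmetic operations, and we do not claim that this is optimal. We have not optimized the logarithmic factors or run experiments.

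### 2.3 Comparison with Related Work

**Rejection sampling and MCMC.** The Markov chain method of Bachem et al. (2016) and RS-$k$-means++ both read each proposal in full. Cohen-Addad et al. (2020) and Shah et al. (2026) lower the running time with approximate nearest neighbor search, after preprocessing the whole dataset. Our proposal distribution is the mixture used for lightweight coresets by Bachem et al. (2018).

**Quantum-inspired algorithms.** Estimating one inner product by coordinate sampling, and sampling from a linear combination by rejection, are due to Tang (2019); see also Chia et al. (2020). Shah and Jaiswal (2024) applied these tools to $D^2$-sampling, using the noisy $k$-means++ analysis to tolerate approximate distances. Their bounds are quadratic in $k$ and polynomial in the aspect ratio $\zeta$. Our $\tilde O(k^2/\varepsilon)$ bound is a fairly direct combination of their approach with that of RS-$k$-means++. To our knowledge, the $d^{1/3}$ regime and the lower bound are new.

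**Inner product sketches.** Collision estimators are standard in distribution testing (Batu et al., 2000). Coordinated sampling gives short sketches when each vector can be read in full (Daliri et al., 2024). Anshu et al. (2022) study two parties holding copies of quantum states, and show that $\Theta(\sqrt d)$ copies are needed to estimate their overlap to constant accuracy.

**Other related works.** Cornelissen et al. (2023) study the query complexity of an approximate Lloyd iteration. Fernandez et al. (2019) bound the number of kernel evaluations needed for kernel $k$-means. In that model each call concerns one pair of points, so the sharing of work between pairs that we use is unavailable.

*Table 1: Calls used for seeding a centered dataset.*

| Approach | Calls | Expected cost |
|---|---|---|
| Arthur and Vassilvitskii (2007) | $nd$ | $O(\log k)\Delta_k$ |
| Bachem et al. (2016) | $\tilde O(kd/\varepsilon)$, after one pass | $O(\log k)\Delta_k+\varepsilon\Delta_1$ |
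| Shah and Jaiswal (2024), exact distances | at most $\tilde O(\zeta^2k^2d)$ | $O(\log k)\Delta_k$ |
| Shah et al. (2025) | $O(\beta kd)$ in expectation | $O(\log k)\Delta_k$ |
| **This work** (Corollary 2.3) | $\tilde\Theta(\beta k\min\{k,1+(d/\beta)^{1/3}\})$ | $O(\log k)\Delta_k$ |

## 3 Preliminaries

Rows may repeat, the algorithm knows $n$ and $d$, and we assume $\|\mathcal X\|>0$. The symbol $\log$ denotes the base 2 logarithm, and $\mathrm{Poi}(\lambda)$ is the Poisson distribution with mean $\lambda$. We use one external theorem.

**Theorem 3.1 (Grunau, Özüdoğru and Rozhoň, 2023).** *There are constants $\eta_0,C_0>0$ with the following property. Let $\mathcal Y$ be a finite Euclidean dataset, and let $c_1,\dots,c_k$ be random points of $\mathcal Y$ with $c_1$ uniform. Write $S_t=\{c_1,\dots,c_t\}$. Suppose that for all $1\le t<k$, all histories and all $y\in\mathcal Y$,*

$$\Pr[c_{t+1}=y\mid c_1,\dots,c_t]\in(1\pm\eta_0)\frac{\Delta(y,S_t)}{\Delta(\mathcal Y,S_t)} .$$

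*Then $\mathbb E[\Delta(\mathcal Y,S_k)]\le C_0\log k\cdot\Delta_k(\mathcal Y)$.*

We fix a constant $\eta\in(0,1/8]$ with $(1-\eta)^{-6}\le1+\eta_0$.

An unbiased estimate lies within twice its standard deviation of the truth with probability at least $3/4$. The median of $O(\log(1/\varphi))$ independent copies does so with probability at least $1-\varphi$. We refer to this as *taking medians*. In Section 4, all counts of calls are expectations.

## 4 Estimating Distances by Sampling

We begin with a Poisson form of Tang's rejection sampler for a difference of vectors. It does not require the norm of the difference to be known.

**Lemma 4.1.** *Let each of $x,z$ be a row or zero, with norm at most $\rho$, and let $\lambda>0$. With $O(1+\lambda\rho^2)$ calls we can generate independent counts $N_j\sim\mathrm{Poi}(\lambda(x(j)-z(j))^2)$ for $j\in[d]$, and learn $x(j)-z(j)$ wherever $N_j>0$.*

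*Proof.* Take $\mathrm{Poi}(2\lambda\|x\|^2)$ coordinate samples from $x$ and $\mathrm{Poi}(2\lambda\|z\|^2)$ from $z$. Coordinate $j$ appears $\mathrm{Poi}(2\lambda(x(j)^2+z(j)^2))$ times, independently over $j$. At each appearance, query both entries and keep the appearance with probability

$$\frac{(x(j)-z(j))^2}{2(x(j)^2+z(j)^2)}\le1 .$$

Let $N_j$ be the number kept. Only the nonzero counts are stored. ∎

Now let $J_1,\dots,J_q$ be independent uniform coordinates, shared by all the vectors to be compared. A *sketch of $u$ with intensity $a$* consists of

- independent counts $N_j\sim\mathrm{Poi}(au_j^2)$, together with the values $u_j$ for which $N_j>0$;
- the values $u_{J_1},\dots,u_{J_q}$.

The counts of different sketches are independent.

**Lemma 4.2.** *Let $\|u\|,\|v\|\le1$, and suppose that $a,b\ge P$ and $abq\ge P^2d$. From a sketch of $u$ with intensity $a$ and a sketch of $v$ with intensity $b$, we can compute an unbiased estimate of $\|u-v\|^2$ with standard deviation at most $9/\sqrt P$.*

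*Proof.* Denote the two families of counts by $N_j$ and $N'_j$. Put $\theta=\sqrt{q/(abd)}$. Call $j$ *heavy* if $|u_jv_j|>\theta$, and *light* otherwise. Since $\sum_j|u_jv_j|\le1$, at most $1/\theta$ coordinates are heavy. Define

$$Z_{\rm h}=\sum_{j\text{ heavy}}\frac{N_jN_j'}{ab\,u_jv_j},\qquad Z_{\rm l}=\frac dq\sum_{i=1}^q u_{J_i}v_{J_i}\,\mathbf 1[J_i\text{ is light}].$$

Both can be computed from the sketches, because $u_j$ and $v_j$ are known whenever $N_jN'_j>0$. They are independent, and their means add up to $\langle u,v\rangle$.

The product of independent Poisson variables with means $\mu,\mu'$ has variance $\mu\mu'(1+\mu+\mu')$. Hence

$$\operatorname{Var}Z_{\rm h}=\sum_{j\text{ heavy}}\frac{1+au_j^2+bv_j^2}{ab}\le\frac1{ab\theta}+\frac1a+\frac1b,\qquad \operatorname{Var}Z_{\rm l}\le\frac dq\sum_{j\text{ light}}u_j^2v_j^2\le\frac{d\theta}q .$$

Both $1/(ab\theta)$ and $d\theta/q$ equal $\sqrt{d/(abq)}\le1/P$. So $Z_{\rm h}+Z_{\rm l}$ has variance at most $4/P$. Our estimate is

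$$\frac1a\sum_jN_j+\frac1b\sum_jN_j'-2(Z_{\rm h}+Z_{\rm l}).$$

It is unbiased, and its three terms have standard deviations at most $1/\sqrt P$, $1/\sqrt P$ and $4/\sqrt P$. ∎

### 4.1 Reaching Small Distances via Pivots

To choose pivots we use the sparse covers of Awerbuch and Peleg (1990). We include the short proof.

**Lemma 4.3.** *Let $|S|\le k$, and suppose that sets $\Gamma(c)$ with $c\in\Gamma(c)\subseteq S$ are given for $c\in S$. From these sets alone we can construct groups $K\subseteq S$, each with a pivot $z_K\in S$, such that:*

1. *$\sum_K|K|\le2|S|$, and each $\Gamma(c)$ is contained in a designated group $K(c)$;*
2. *if every $\Gamma(c)$ lies within distance $h$ of $c$, then every $K$ lies within distance $(2\log k+3)h$ of $z_K$.*

*Proof.* Choose an element $z$ that has no designated group yet, and set $Y=\Gamma(z)$. Let $K$ be the union of the sets $\Gamma(c)$ which meet $Y$ and for which $c$ has no designated group. Note that $Y\subseteq K$. If $|K|>2|Y|$, replace $Y$ by $K$ and recompute $K$. Otherwise output $K$ with pivot $z$, and designate it for all those $c$. Continue until every element has a designated group.

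Once $K$ is output, every remaining $\Gamma(c)$ avoids its final set $Y$. The final sets $Y$ are therefore disjoint, which gives item 1. For each group, $Y$ is replaced at most $\log k$ times, and each computation of $K$ adds at most $2h$ to the radius. This gives item 2. ∎

**Lemma 4.4.** *Let $S$ be a nonempty set of at most $k$ rows, each of norm at most $\rho$. Let $\delta,\varphi\in(0,1/2]$ and $g=1+(\delta d)^{1/3}$. With $\tilde O(|S|g/\delta)$ calls we can build a structure with the following property. For any fixed row $x$ with $\|x\|\le\rho$ and any fixed $\tau\in[\delta\rho^2,\rho^2]$, it uses $\tilde O(g\rho^2/\tau)$ calls and returns an estimate of $\Delta(x,S)$ which is $\tau$-accurate with probability at least $1-\varphi$. Here $\tilde O$ hides powers of $\log(k/(\delta\varphi))$.*

*Proof.* Put $\gamma=\eta/4$, $L=10\log k+17$ and $P=(18L^2/\gamma)^2$. The *scales* are $R=\rho,\rho/2,\rho/4,\dots$, ending with the first one for which $R^2\le\delta\rho^2$. At scale $R$ let $t=R^2/\rho^2\in(\delta/4,1]$ and

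$$a=\frac{4Pgt}{\delta},\qquad b=Pg,\qquad q=\Big\lceil\frac gt\Big\rceil .$$

Then $a\ge b\ge P$ and $a^2q\ge abq\ge4P^2g^3/\delta\ge P^2d$.

Suppose two rows lie within distance $LR$ of a pivot $z$. Subtract $z$ from both and divide by $LR$. Sketch the results with intensities $(a,a)$ or $(a,b)$. After rescaling, Lemma 4.2 estimates the squared distance of the two rows with standard deviation at most $9L^2R^2/\sqrt P=\gamma R^2/2$. Taking medians makes the error at most $\gamma R^2$ with high probability. We first argue under the assumption that all such estimates have this accuracy.

*Construction.* At scale $R$ we maintain sets $\Gamma_R(c)$ which contain all points of $S$ within distance $4R$ of $c$, and none farther than $5R$. At $R=\rho$ we take $\Gamma_R(c)=S$.

Apply Lemma 4.3 with $h=5R$. Each group $K$ then lies within $(L-2)R$ of its pivot. For each $K$ and each $c\in K$, store sketches of $(c-z_K)/(LR)$ with intensity $a$.

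Let $\Gamma_{R/2}(c)$ consist of $c$ and those $c'\in K(c)$ whose estimated squared distance from $c$ is at most $5R^2$. It contains every point of $S$ within $2R$ of $c$. Its points are within $\sqrt{5+\gamma}\,R\le5R/2$ of $c$. So the invariant holds at the next scale.

*Query.* We enter scale $R$ with a point $c\in S$ such that $\|x-c\|\le2R$. Any $c$ will do at $R=\rho$. A nearest point of $S$ to $x$ lies within $4R$ of $c$, and hence in $K=K(c)$. Also $\|x-z_K\|\le LR$.

Sketch $(x-z_K)/(LR)$ with intensity $b$, and estimate the squared distance from $x$ to every member of $K$. The comparisons need no further calls. Let $Z$ be the smallest estimate, attained at $c'$. Then $|Z-\Delta(x,S)|\le\gamma R^2$. There are three cases.

- If $R^2\le\tau$, return $Z$. The error is at most $\eta\tau$.
- Otherwise, if $Z>R^2/2$, return $Z$. Here $\Delta(x,S)\ge R^2/4$, so the error is at most $\eta\Delta(x,S)$.
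- Otherwise $\|x-c'\|^2\le(1/2+\gamma)R^2\le R^2$, and we enter scale $R/2$ with $c'$.

The first case applies at the last scale, so the query terminates.

*Number of calls.* By Lemma 4.1, a stored sketch costs $O(a/t+q)=O(Pg/\delta)$ calls. Each of the $O(\log(1/\delta))$ scales has at most $2|S|$ pairs $(K,c)$ with $c\in K$. A sketch of $x$ costs $O(b/t+q)=O(Pg/t)$ calls, and every scale visited has $R^2>\tau/4$. Summing gives the stated bounds. They hold even if some estimates are wrong, because item 1 of Lemma 4.3 does not depend on distances.

*Failure probability.* Each scale uses fresh randomness, and the pairs compared at that scale are determined by the larger scales. There are at most $k^2+k$ such pairs. A union bound over the first estimate to fail shows that medians of $O(\log(k/(\delta\varphi)))$ copies suffice. ∎

### 4.2 Application to SQ-$k$-means++

In Algorithm 1 the set of centers grows, and their norms are arbitrary. The next lemma handles both issues.

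**Lemma 4.5.** *Let $\delta,\varphi\in(0,1/2]$ and $g=1+(\delta d)^{1/3}$, and let $S$ grow by at most $k$ insertions of rows. A request $(x,w,r)$, with $w>0$, $w\ge\max\{\|x\|^2,\Delta(x,S)\}$ and $r\in[\delta,2]$, asks for an $rw$-accurate estimate of $\Delta(x,S)$. Requests can be served in either of two ways:*

- *(A) with no calls for insertions, and $\tilde O(k/r)$ calls and arithmetic operations per request;*
- *(B) with $\tilde O(kg/\delta)$ calls for all insertions together, and $\tilde O(g/r)$ calls per request.*

*For any list of $M$ requests fixed in advance, all answers are accurate with probability at least $1-\varphi$, even if the insertions depend on earlier answers. Here $\tilde O$ hides powers of $\log(kM/(\delta\varphi))$.*

*Proof.* Let $\tau=rw$, and let $\rho$ be the power of two in $[2\sqrt w,4\sqrt w)$. Then $\delta\rho^2/16\le\tau\le\rho^2$ and $\rho^2/\tau\le16/r$. A nearest center to $x$ has norm at most $\|x\|+\sqrt w\le\rho$, so centers of larger norm can be ignored.

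The two functions $\Delta\mapsto\Delta\pm\eta\max\{\tau,\Delta\}$ are nondecreasing. So we may split the remaining centers into parts, obtain a $\tau$-accurate estimate for each part, and return the minimum.

(A) For each remaining center $c$, apply Lemma 4.1 to $x$ and $c$ with $\lambda=4/(\eta^2\tau)$. This takes $O(1/r)$ calls. The estimate $\sum_jN_j/\lambda$ has mean $\|x-c\|^2$ and standard deviation $\frac\eta2\sqrt\tau\,\|x-c\|\le\frac\eta2\max\{\tau,\|x-c\|^2\}$. Now take medians and a union bound.

(B) Put $\kappa=\eta\delta/48$. For a center with $\|c\|\le\kappa\rho$, the estimate $\|x\|^2$ has error at most $3\kappa\rho^2\le\eta\tau$. It remains to handle

$$S_\rho=\{c\in S:\kappa\rho<\|c\|\le\rho\}.$$

As $\rho$ ranges over the powers of two, each center belongs to $O(\log(1/\delta))$ of these sets.

We maintain every nonempty $S_\rho$ by the method of Bentley and Saxe (1980). It is split into parts whose sizes are distinct powers of two. An insertion creates a part of size one, and parts of equal size are merged. Each new part receives a structure from Lemma 4.4, with $\delta/16$ in place of $\delta$. Within each $S_\rho$, a center takes part in $O(\log k)$ constructions and a request consults $O(\log k)$ structures. This gives the stated numbers of calls.

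Each structure is built with fresh randomness on a set which is already determined. So, for each request on the fixed list that uses this $\rho$, Lemma 4.4 bounds the probability that the structure would answer it wrongly, whether or not it is ever asked. A union bound over the $M$ requests and the $O(k\log(1/\delta))$ structures completes the proof. ∎

## 5 Analysis of SQ-$k$-means++

We run Algorithm 1 with

$$\delta=\frac{\eta^2\varepsilon}{9\log k},\qquad M=\Big\lceil\frac{16(k+\ln(1/\varepsilon))}{\delta}\Big\rceil,$$

and with $\varphi=\varepsilon$ in Lemma 4.5. Since $c_1\in S$, at all times

$$\Delta(x,S)\le2\|x\|^2+2\|c_1\|^2\le w(x),\qquad\text{and hence}\qquad\Delta(\mathcal X,S)\le8\|\mathcal X\|^2.\tag{1}$$

In particular, the requests $(x,w(x),r)$ are valid.

### 5.1 Some Useful Lemmas

Write $W(x)=\Delta(x,S)+\delta w(x)$. The *ideal run* is Algorithm 1 with two corrections. Every inaccurate estimate is replaced by the true value. If $M$ proposals do not suffice, the loop continues, with true values, until $k-1$ proposals are accepted.

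**Lemma 5.1.** *Condition on the history of the ideal run up to the choice of a center. There is a number $A$, not depending on $x$, such that each row $x$ is the next one accepted with probability between $(1-\eta)AW(x)$ and $(1-\eta)^{-1}AW(x)$.*

*Proof.* Consider a proposal $(x,r)$ and put $\tau=rw(x)$. If $\tau\le(1-\eta)W(x)$, it is accepted, because either $r\le\delta$ or $Z+\delta w(x)\ge W(x)-\eta W(x)\ge\tau$. If $\tau>W(x)/(1-\eta)$, it is rejected, because $r>\delta$ and $Z+\delta w(x)\le W(x)+\eta\tau<\tau$.

The row $x$ is proposed with probability $w(x)/(8\|\mathcal X\|^2)$. Given $x$, the threshold $\tau$ is uniform on $[0,2w(x)]$, and $W(x)\le2w(x)$ by (1). So, whatever the past, one trial proposes and accepts $x$ with probability $W(x)/(16\|\mathcal X\|^2)$, up to a factor $(1-\eta)^{\pm1}$. Sum over the trials, weighting each by the probability that it is reached. ∎

Next we show that the floor $\delta w(x)$ acts like a small orthogonal perturbation of the data. Put $H=\lceil k/\eta\rceil$ and $f(x)=\delta w(x)/2$. The dataset $\hat{\mathcal X}$ contains $H$ *copies* $(x,\sqrt{f(x)}\,e)$ of each row $x$. Each copy has its own unit vector $e$, and all these vectors are mutually orthogonal. Using the optimal centers of $\mathcal X$ gives

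$$\Delta_k(\hat{\mathcal X})\le H\big(\Delta_k(\mathcal X)+4\delta\|\mathcal X\|^2\big).\tag{2}$$

**Lemma 5.2.** *If $\hat x\ne\hat c$ are copies of rows $x$ and $c$, then $\|\hat x-\hat c\|^2\in(1\pm\eta)\big(\|x-c\|^2+\delta w(x)\big)$.*

*Proof.* Let $\ell=\|x-c\|$. Then $\|\hat x-\hat c\|^2=\ell^2+\delta w(x)+f(c)-f(x)$. Moreover,

$$|f(c)-f(x)|=2\delta\,\big|\|c\|^2-\|x\|^2\big|\le2\delta\ell^2+4\delta\ell\|x\|\le2\delta\ell^2+\sqrt\delta\,(\ell^2+4\delta\|x\|^2).$$

This is at most $3\sqrt\delta\,(\ell^2+\delta w(x))$, and $3\sqrt\delta\le\eta$. ∎

### 5.2 Main Analysis

*Proof of Theorem 2.1.* We bound the cost of the ideal run, then the cost of the real run, and finally the number of calls.

**Cost of the ideal run.** Whenever the ideal run chooses a row, choose a uniformly random unused copy of that row. Let $\hat S$ be the set of copies chosen so far. Every row always has between $(1-\eta)H$ and $H$ unused copies.

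By Lemmas 5.1 and 5.2, an unused copy $\hat x$ is chosen next with probability proportional to $\Delta(\hat x,\hat S)$, up to a factor $(1-\eta)^{\pm3}$. A used copy has probability zero. After normalization, all probabilities are within $(1-\eta)^{\pm6}$, and hence within $1\pm\eta_0$, of $\Delta(\hat x,\hat S)/\Delta(\hat{\mathcal X},\hat S)$. By averaging, this remains true when we condition only on the copies chosen so far.

Now consider the following process on $\hat{\mathcal X}$. Choose the first point uniformly. If its row has squared norm at most $2\sigma^2$, continue as above, and otherwise continue with exact $k$-means++. Theorem 3.1 applies to this process. The first alternative has probability at least $1/2$ by Markov's inequality, and conditioning on it gives the ideal run. Projection onto $\mathbb R^d$ shows that $H\Delta(\mathcal X,S)\le\Delta(\hat{\mathcal X},\hat S)$. By (2), the ideal run has expected cost at most

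$$2C_0\log k\,\big(\Delta_k(\mathcal X)+4\delta\|\mathcal X\|^2\big).$$

**Cost of the real run.** The proposals do not depend on $S$, so they may be drawn in advance. By Lemma 4.5, all estimates are accurate with probability at least $1-\varepsilon$.

The number of proposals with $r\le\delta$ is binomial with mean at least $8(k+\ln(1/\varepsilon))$. By the Chernoff bound, it is at least $k$ with probability at least $1-\varepsilon$. So the real and ideal runs agree with probability at least $1-2\varepsilon$. Using (1) when they do not, we get

$$\mathbb E[\Delta(\mathcal X,S)]\le O(\log k)\Delta_k(\mathcal X)+O(\varepsilon)\|\mathcal X\|^2 .$$

**Number of calls.** Step 2 takes $O(1)$ calls in expectation. Since $\frac12\int_\delta^2dr/r=O(\log(1/\delta))$, a proposal costs $\tilde O(k)$ expected calls under (A) and $\tilde O(g)$ under (B). The expected totals are

$$\tilde O(Mk)=\tilde O\Big(\frac{k^2}\varepsilon\Big)\qquad\text{and}\qquad\tilde O\Big(Mg+\frac{kg}\delta\Big)=\tilde O\Big(\frac k\varepsilon\big(1+(\varepsilon d)^{1/3}\big)\Big).$$

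We use the version with the smaller bound, which we call $\bar T$. Under (A), the arithmetic is within logarithmic factors of the same bound.

To obtain a worst-case bound, abort a run that exceeds $2\bar T$ calls and start again. A run finishes with probability at least $1/2$, so conditioning on its finishing at most doubles the expected cost. After $\lceil\log(1/\varepsilon)\rceil$ aborted runs, which happens with probability at most $\varepsilon$, output one uniform row. Its expected cost is $2\Delta_1(\mathcal X)\le2\|\mathcal X\|^2$. Dividing $\varepsilon$ by a constant completes the proof. ∎

## 6 The Lower Bound

Suppose an algorithm satisfies the hypotheses of Theorem 2.2 with $T$ below the stated bound. Put

$$m=\Big\lfloor\frac k{24}\Big\rfloor,\qquad n=\Big\lfloor\frac m{8\varepsilon}\Big\rfloor,\qquad p=\frac mn,\qquad b=\Big\lfloor\frac{100T}{n}\Big\rfloor,$$

$$D=100b+2,\qquad s=\lceil8\ln(10k)\rceil+\Big\lceil\frac{800b^2n}{m}\Big\rceil .$$

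In this section the dataset has $2n$ rows. For small $c$ and large $C$, we have $8\varepsilon\le p\le1/2$, and the algorithm outputs at most $n/100$ rows.

Since $n=\Theta(k/\varepsilon)$ and $b$ is an integer, the assumption on $T$ forces $b=0$ when $\varepsilon d<1$. So in all cases

$$b\le c'\min\{k/\log(k/\varepsilon),\,(\varepsilon d)^{1/3}\},$$

where $c'\to0$ as $c\to0$. Also $sD=O((b+1)\log k+b^3/\varepsilon)$, and therefore $\log(sD)=O(\log(k/\varepsilon))$. Using $d\ge C\log^2k$, we can choose the constants so that

$$sD\le d\qquad\text{and}\qquad b\log(sD)\le m/400 .\tag{3}$$

### 6.1 The Hard Datasets

Arrange $sD$ of the coordinates in $s$ *blocks* of size $D$. The other coordinates are always zero. We identify a *word* $v\in[D]^s$ with the unit vector that has entry $1/\sqrt s$ at position $v(t)$ of each block $t$, and zeros elsewhere.

Draw independent uniform words $v_1,\dots,v_m$. Then, independently for each $i\in[n]$:

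- with probability $p$, row $i$ is *rare* and receives a fresh uniform word;
- otherwise it is *common*, receives a uniform label $l\in[m]$, and equals $v_l$.

Row $n+i$ is the negative of row $i$. The dataset is centered and $\Delta_1=2n$. We treat a call to row $n+i$ as a call to row $i$, and say that $i$ is *selected* if either row is output.

Norm queries, row samples and entry queries outside the blocks reveal nothing. An entry query tests whether a row has a given symbol in a given block. A coordinate sample reveals the symbol of a row in a uniformly random block. In both cases we say that the call *touches* that block.

For each row, we draw in advance the sequence of blocks that its coordinate samples will use. Let $B_i$ be the set of blocks among the first $b$ terms of the sequence of row $i$. Let $E_i$ be the event that at least one of the following happens:

1. more than $b$ calls are made to row $i$;
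2. more than $m/100$ calls to other rows touch a block of $B_i$;
3. $i$ is selected.

### 6.2 Some Useful Lemmas

If each of $Y_1,\dots,Y_N$ is a sum of independent indicators with mean at most $h$, Jensen's inequality gives $2^{\mathbb E\max_jY_j}\le\sum_j\mathbb E[2^{Y_j}]\le Ne^h$. Thus

$$\mathbb E\max_jY_j\le\log N+2h.\tag{4}$$

**Lemma 6.1.** $\frac1n\sum_{i=1}^n\Pr[E_i]\le0.03$.

*Proof.* Item 1 holds for at most $T/(b+1)\le n/100$ indices, and item 3 for at most $n/100$.

Item 2 is impossible if $b=0$, so assume $b\ge1$. Let $\nu=\max_t|\{i:t\in B_i\}|$. Each call counts towards item 2 for at most $\nu$ indices. So item 2 holds for a fraction at most $100T\nu/(mn)\le2b\nu/m$ of the indices. By (4), $\mathbb E\nu\le\log s+2nb/s$. By (3) and the choice of $s$, the expected fraction is at most

$$\frac{2b\log s}m+\frac{4b^2n}{ms}\le\frac1{200}+\frac1{200}.\qquad∎$$

**Lemma 6.2.** *For every $i$, $\ \Pr[E_i\mid i\text{ is rare}]\le\Pr[E_i\mid i\text{ is common}]+0.05$.*

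*Proof.* Draw the algorithm's coins, the block sequences, the words $v_1,\dots,v_m$, and the types, labels and fresh words of the rows other than $i$. Independently draw a uniform word $x$ and a uniform label $I\in[m]$. We form two datasets from these choices.

- In the first, row $i$ is $x$.
- In the second, $v_I$ is replaced throughout by the word $v'_I$ that agrees with $x$ on $B_i$ and with $v_I$ elsewhere, and row $i$ is $v'_I$.

The first dataset has the law conditioned on $i$ being rare. Given $I$ and the block sequences, the $m$ words of the second dataset are still independent and uniform. So the second has the law conditioned on $i$ being common.

Run the algorithm on both datasets, stopping just before answering a call that would make item 1 or item 2 true. A stopped run determines whether $E_i$ occurs. The stopped run on the first dataset is independent of $I$.

All answered coordinate samples from row $i$ fall in $B_i$, where the two versions of that row agree. Hence the stopped runs coincide unless the first one answers a call of one of the following three kinds.

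(a) *A call to another row with label $I$ that touches $B_i$.* At most $m/100$ answered calls to other rows touch $B_i$, and they are independent of $I$. The probability is at most $0.01$.

(b) *An entry query to row $i$ at position $x(t)$ of a block $t\notin B_i$.* Consider the run in which all entry queries to row $i$ outside $B_i$ are answered by zero. It agrees with the true run until the first call of kind (b). It is independent of the symbols of $x$ outside $B_i$, and it makes at most $b$ such queries. The probability is at most $b/D\le0.01$.

(c) *An entry query to row $i$ at position $v_I(t)$ of a block $t\notin B_i$.* Let $\mu$ be the largest number of the words $v_1,\dots,v_m$ that have the same symbol in the same block. Given everything except $I$, the probability is at most $b\mu/m$. By (4), $\mathbb E\mu\le\log(sD)+2m/D$. So by (3) the probability is at most $1/400+2b/D\le0.03$.

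The three bounds add up to $0.05$. ∎

### 6.3 Main Analysis

*Proof of Theorem 2.2.* Since $p\le1/2$, we have $\Pr[E_i\mid i\text{ is common}]\le2\Pr[E_i]$. Lemmas 6.1 and 6.2 therefore give

$$\frac1n\sum_i\Pr[i\text{ is selected}\mid i\text{ is rare}]\le0.11 .$$

Condition on $i$ being rare. By Markov's inequality, with probability at least $0.9$ there are at most $10m$ other rare indices. The dataset then has at most $2(11m+1)\le k$ distinct points, so $\Delta_k=0$.

Call $i$ *isolated* if its word differs from that of every other index in at least $s/4$ blocks. By Hoeffding's inequality, two independent words agree in more than $3s/4$ blocks with probability at most $e^{-s/8}\le1/(10k)$. The expected number of other words is at most $2m\le k$. So a rare $i$ is isolated with probability at least $0.9$.

Words that differ in at least $s/4$ blocks have squared distance at least $1/2$, and rows of opposite sign have squared distance at least $2$. So if $i$ is isolated and not selected, rows $i$ and $n+i$ together contribute at least $1$ to the cost. It follows that

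$$\mathbb E\big[\Delta(\mathcal X,S)\,\mathbf 1[\Delta_k=0]\big]\ge np\,(1-0.11-0.1-0.1)>5\varepsilon n .$$

The assumed guarantee bounds the left side by $\varepsilon\Delta_1=2\varepsilon n$. This is a contradiction. ∎

*Proof of Corollary 2.3.* For the upper bound, apply Theorem 2.1 with $\varepsilon=1/\beta_0$.

For the lower bound, suppose an algorithm is $\alpha$ competitive whenever $\beta\le\beta_0$. Let $\mathcal X$ be a centered dataset of unit vectors with $\Delta_k(\mathcal X)=0$. Put $\vartheta=4/\beta_0\le1$ and $\ell=\lceil8\ln(2k)\rceil$. Let $\mathcal X'$ consist of all pairs $(x,h)$ with $x\in\mathcal X$ and $h\in\{\pm\sqrt{\vartheta/\ell}\}^\ell$. It is centered, and a call to it can be simulated with at most one call to $\mathcal X$.

For a unit vector $e$ and a uniform $h$, the standard bound for Rademacher sums gives $\mathbb E\exp(\ell\langle h,e\rangle^2/(4\vartheta))\le\sqrt2$. By Jensen's inequality, the maximum of $\langle h,e\rangle^2$ over any $k$ unit vectors has mean at most $(4\vartheta/\ell)\ln(\sqrt2k)\le\vartheta/2$. Every multiple of $e$ has squared distance at least $\vartheta-\langle h,e\rangle^2$ from $h$. This gives the first inequality below, and the centers $(x,0)$ give the second:

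$$\vartheta/2\le\Delta_k(\mathcal X')/|\mathcal X'|\le\vartheta,\qquad\Delta_1(\mathcal X')/|\mathcal X'|=1+\vartheta\le2 .$$

So $\mathcal X'$ has $\beta\le\beta_0$. Running the algorithm on $\mathcal X'$ and dropping the last $\ell$ coordinates gives seeds for $\mathcal X$ of expected cost at most $\alpha\vartheta\Delta_1(\mathcal X)$. Now apply Theorem 2.2 with $\varepsilon=4\alpha/\beta_0$ and $\alpha=O(\log k)$, in dimension $d-\ell\ge d/2$. ∎

*Proof of Corollary 2.4.* For the upper bound, either treat each pair separately as in Lemma 4.5(A), or apply Lemma 4.2 with $P=(18/\gamma)^2$ and $a=b=q=\lceil Pd^{1/3}\rceil$. In both cases take medians, and use Markov's inequality to cap the number of calls.

For the lower bound, let $\varepsilon=6\gamma$ and $k=\lfloor\varepsilon N\rfloor$. The datasets of Theorem 2.2 then have at most $N$ rows. Estimate all their squared distances, taking medians of a constant number of runs so that the failure probability is at most $\gamma$. Scan the rows, and select a row if all its estimates to the rows already selected exceed $\gamma$. Stop after $k$ selections.

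If the estimates are correct, no two equal rows are selected. As there are at most $k$ distinct rows, every row ends within squared distance $2\gamma$ of $S$. If the estimates are wrong, each row costs at most $4$. The expected cost is thus at most $6\gamma\Delta_1$, and Theorem 2.2 applies. ∎

## 7 Conclusion

We determined, up to logarithmic factors, how many sample and query calls are needed to seed $k$-means with the guarantee of $k$-means++. The roughly $\beta k$ proposals drawn by RS-$k$-means++ cannot be avoided, but on average each needs only about $\min\{k,1+(d/\beta)^{1/3}\}$ calls. It remains open whether the running time can be brought down to the number of calls when $d<k^3/\varepsilon$. It would also be interesting to know how the three regimes change under quantum access to the same data structure.
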